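# Switching Portfolios, One Account at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Singer's switching portfolios algorithm competes with every investor who holds one stock at a time and occasionally trades it for another. The original analysis views the algorithm as a Bayesian mixture of all such investors and estimates the prior with the Krichevsky–Trofimov bound. We derive the same guarantee, with the same constants, directly from the update rule. The proof is one displayed inequality per holding period, followed by the inequality of arithmetic and geometric means. It extends to proportional transaction costs and to a one-parameter family of switching rates, which explains the constants in the bound.

## 1 Introduction

Consider a market of $N\ge 2$ stocks over $T$ trading days. On day $t$, money invested in stock $i$ is multiplied by the price relative $x_i^t\ge 0$. We assume nothing else about these numbers. An investor starts with one unit of wealth and must divide it among the stocks each morning, knowing only the past.

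A single well-timed trade can be worth more than any fixed allocation. Suppose that one stock doubles daily for $n$ days and then halves daily for $n$ days, while a second does the reverse. Holding either stock earns nothing, and the best constant rebalanced portfolio ends with $(25/16)^n$. Moving from the first stock to the second after day $n$ yields $4^n$. Singer [9] gave an on-line algorithm that competes with all such switching regimes at once. In this example his main theorem guarantees a wealth of at least $4^n/(256n^2)$.

Singer's proof is the shortest earlier proof of this theorem that we know. It has four steps:

1. Identify the algorithm's wealth with a weighted sum over all regimes.
2. Write out the prior weight of one regime.
3. Bound this weight by a special case of the Krichevsky–Trofimov estimate [5], proved separately through an auxiliary monotone sequence.
4. Apply the log-sum inequality.

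Mixtures over switching sequences also underlie the related analyses of Willems [10], Kozat and A. C. Singer [4], György, Linder and Lugosi [1], and Koolen and de Rooij [3].

Our proof needs no prior, no mixture identity and no preliminary lemma. We watch only the money that happens to imitate the regime, and compare its daily losses with factors that cancel. The final averaging over holding periods is the same as in [9].

The devices we use are old. Following one weight along the comparison sequence is how Herbster and Warmuth [2] analyze Fixed Share. The cancellation is the classical telescoping estimate of the ratio $\frac12\cdot\frac34\cdots\frac{2n-1}{2n}$. A similar, exact cancellation is familiar for the switching rate $1/t$ (see, for example, [6]). Our contribution is to show that these devices give Singer's full bound in a few lines.

Section 2 defines the regimes. Section 3 describes the algorithm and proves the theorem. Section 4 adds transaction costs and other switching rates, and Section 5 concludes.

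## 2 Switching regimes

A regime $\mathcal Q$ with $l\ge 0$ switches consists of days $0=t_0<t_1<\dots<t_{l+1}=T$ and stocks $i_1,\dots,i_{l+1}$ with $i_{j+1}\ne i_j$. Its $j$th *holding period* runs from day $t_{j-1}+1$ through day $t_j$, and during this period it holds only stock $i_j$. The length and return of the period, and the final wealth of the regime, are

$$
d_j=t_j-t_{j-1},\qquad R_j=\prod_{t=t_{j-1}+1}^{t_j}x_{i_j}^t,\qquad S_T(\mathcal Q)=R_1\cdots R_{l+1}.
$$

When $l=0$ we read $(T/l)^l$ as $1$ and $l\log(T/l)$ as $0$.

## 3 Switching portfolios

The algorithm of [9], in its version with adaptive switching probability, opens a new *account* in every stock on every day. On the first day it deposits $1/N$ in each. At the end of its $k$th day, an account gives up a fraction $1/(2k)$ of its balance. This money is shared equally among the next day's new accounts in the other stocks.

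Formally, let $S^i_{t,s}$ be the balance after day $t$, before any transfer, of the account opened in stock $i$ on day $s\le t$. Then $S^i_{1,1}=x_i^1/N$ and

$$
S^i_{t+1,s}=\Bigl(1-\frac1{2(t-s+1)}\Bigr)S^i_{t,s}\,x_i^{t+1}, \tag{1}
$$

$$
S^i_{t+1,t+1}=\Bigl(\frac1{N-1}\sum_{h\ne i}\sum_{s=1}^{t}\frac{S^h_{t,s}}{2(t-s+1)}\Bigr)x_i^{t+1}. \tag{2}
$$

The algorithm's wealth is $W_t=\sum_{i,s}S^i_{t,s}$.

These are Equations (7) and (8) of [9], except that the printed Equation (8) omits the factor $1/(N-1)$. The factor is needed to conserve money, and it appears in the analysis there. Omitting it can only increase balances, so our proof covers both readings.

We now prove the main result of [9], which is Theorem 2 of that paper.

**Theorem 1** *For all price relatives, every $T\ge1$, and every regime $\mathcal Q$ with $l$ switches,*

$$
\log W_T\ \ge\ \log S_T(\mathcal Q)-\frac32\,l\log\frac Tl-\frac12\log T-(l+1)\log(4N).
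$$

**Proof** Consider the account opened in stock $i_j$ on the first day of the $j$th holding period, and let $B_j$ be its balance after day $t_j$. Set $B_0=d_0=1$.

The opening deposit of this account is at least $B_{j-1}/(2Nd_{j-1})$. Indeed, for $j=1$ it is $1/N$, and for $j>1$ the account of the preceding period alone contributes $B_{j-1}/(2(N-1)d_{j-1})$, by (2).

By (1), $B_j$ is this deposit multiplied by $R_j$ and by $1-\frac1{2k}$ for $1\le k<d_j$. Including the factor for $k=d_j$ can only decrease the product. The factor for $k=1$ is $\frac12$, and for the others we use $\bigl(1-\frac1{2k}\bigr)^2\ge 1-\frac1k$. Hence

$$
B_j\ \ge\ \frac{B_{j-1}R_j}{2Nd_{j-1}}\cdot\frac12\prod_{k=2}^{d_j}\sqrt{\frac{k-1}{k}}\ =\ \frac{B_{j-1}R_j}{4N\,d_{j-1}\sqrt{d_j}}. \tag{3}
$$

Applying (3) for $j=1,\dots,l+1$ gives

$$
W_T\ \ge\ B_{l+1}\ \ge\ \frac{S_T(\mathcal Q)}{(4N)^{l+1}\,(d_1\cdots d_l)^{3/2}\,\sqrt{d_{l+1}}}.
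$$

Finally, $d_{l+1}\le T$, and $d_1\cdots d_l\le(T/l)^l$ by the inequality of arithmetic and geometric means. ∎

The proof uses only that returns are nonnegative and that the account earns the same return $R_j$ as the regime. It therefore applies unchanged when the stocks are replaced by arbitrary basic investment strategies, including strategies that restart whenever an account is opened.

The one numerical estimate inside (3) is

$$
p_d:=\prod_{k=1}^{d-1}\Bigl(1-\frac1{2k}\Bigr)\ \ge\ \frac1{2\sqrt d},
$$

which does the work of Lemma 1 in [9]. No weaker estimate would suffice, because the theorem implies this one. To see this, take a regime with $l$ periods of length $d$ followed by one of length $1$. On each day let the stock it holds have price relative $1$, and all others $0$. Only the accounts watched in the proof ever end a day with a nonzero balance, so

$$
S_T(\mathcal Q)=1,\qquad W_T=\frac1N\Bigl(\frac{p_d}{2d(N-1)}\Bigr)^l,\qquad T=ld+1.
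$$

Dividing the inequality of Theorem 1 by $l$ and letting $l\to\infty$ gives $p_d\ge\frac{N-1}{N}\cdot\frac1{2\sqrt d}$. Letting $N\to\infty$ recovers the estimate.

## 4 Transaction costs

Suppose that only a fraction $\rho\in(0,1]$ of each transfer arrives, so that the right side of (2) is multiplied by $\rho$. For a commission rate $c$, the two updates in Section 4 of [9] correspond to $\rho=(1-c)^2$ and $\rho=1-2c$. A regime that pays for its $l$ switches ends with $\rho^lS_T(\mathcal Q)$.

We can change the switching rate at the same time. Fix $0<\alpha<1$, and let an account give up the fraction $\alpha/k$, instead of $1/(2k)$, at the end of its $k$th day. The corresponding law of holding times is the Sibuya distribution [8].

**Theorem 2** *With these changes, for all price relatives and every regime $\mathcal Q$ with $l$ switches,*

$$
\log W_T\ \ge\ \log\bigl(\rho^lS_T(\mathcal Q)\bigr)-(1+\alpha)\,l\log\frac Tl-\alpha\log T-l\log\frac{N-1}{\alpha(1-\alpha)}-\log\frac N{1-\alpha}.
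$$

**Proof** Bernoulli's inequality gives $1-\alpha/k\ge(1-1/k)^\alpha$. Using it for $k\ge 2$ and cancelling, we get $\prod_{k=1}^{d}(1-\alpha/k)\ge(1-\alpha)d^{-\alpha}$.

Define $B_j$ as before. The opening deposit is $1/N$ for $j=1$, and at least $\rho\alpha B_{j-1}/((N-1)d_{j-1})$ for $j>1$. Therefore

$$
B_1\ge\frac{(1-\alpha)R_1}{N\,d_1^{\alpha}},\qquad
B_j\ge\frac{\rho\,\alpha(1-\alpha)\,B_{j-1}R_j}{(N-1)\,d_{j-1}\,d_j^{\alpha}}\quad(j>1).
$$

Chain these inequalities and use $W_T\ge B_{l+1}$, $d_{l+1}\le T$ and $d_1\cdots d_l\le(T/l)^l$. ∎

At $\alpha=\frac12$ the last two penalties sum to $l\log(4(N-1))+\log(2N)$, which is less than $(l+1)\log(4N)$. Thus Singer's bound holds under both cost models. A commission on the initial purchase multiplies both wealths by the same factor and does not affect the comparison.

Small $\alpha$ brings the coefficient of $l\log(T/l)$ close to $1$, at the price of a larger constant per switch. Coefficients close to $1$ were obtained earlier in source coding, with different weights, by Shamir and Merhav [7].

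## 5 Conclusions

The guarantee for switching portfolios can be read off from one account per holding period. In a period of length $d$, that account keeps at least a fraction $1/(2\sqrt d)$ of what its deposit would have grown to. It then passes at least a fraction $1/(2Nd)$ of its balance to the next account. Theorem 2 shows that the constants $\frac32$, $\frac12$ and $4$ in Singer's bound are the values of $1+\alpha$, $\alpha$ and $1/(\alpha(1-\alpha))$ at $\alpha=\frac12$.

## References

[1] A. György, T. Linder and G. Lugosi. Efficient tracking of large classes of experts. *IEEE Transactions on Information Theory*, 58(11), 2012. arXiv:1110.2755.

[2] M. Herbster and M. K. Warmuth. Tracking the best expert. *Machine Learning*, 32(2), 1998.

[3] W. M. Koolen and S. de Rooij. Universal codes from switching strategies. *IEEE Transactions on Information Theory*, 59(11), 2013. arXiv:1311.6536.

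[4] S. S. Kozat and A. C. Singer. Switching strategies for sequential decision problems with multiplicative loss with application to portfolios. *IEEE Transactions on Signal Processing*, 57(6), 2009.

[5] R. E. Krichevsky and V. K. Trofimov. The performance of universal encoding. *IEEE Transactions on Information Theory*, 27(2), 1981.

[6] J. Mourtada and O.-A. Maillard. Efficient tracking of a growing number of experts. In *Algorithmic Learning Theory*, 2017. arXiv:1708.09811.

[7] G. I. Shamir and N. Merhav. Low-complexity sequential lossless coding for piecewise-stationary memoryless sources. *IEEE Transactions on Information Theory*, 45(5), 1999.

[8] M. Sibuya. Generalized hypergeometric, digamma and trigamma distributions. *Annals of the Institute of Statistical Mathematics*, 31, 1979.

[9] Y. Singer. Switching portfolios. In *Proceedings of the Fourteenth Conference on Uncertainty in Artificial Intelligence*, 1998. arXiv:1301.7413.

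[10] F. M. J. Willems. Coding for a binary independent piecewise-identically-distributed source. *IEEE Transactions on Information Theory*, 42(6), 1996.
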